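# Learning to Screen Optimally on Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that hires for several departments must decide on the spot which applicants to interview, and it holds the files of one earlier season. A rival knows the distribution of applicants exactly. How many more interviews does the first firm need?

We study this question in the screening model of Cohen, Hassidim, Kaplan, Mansour and Moran. There, $n$ i.i.d. items arrive online, and with probability $1-\delta$ the retained items must contain an optimal assignment of $k$ items to $d$ categories. Using $n$ training items, their algorithm retains $O(k(\log d+\log\log(n/k)+\log\log(1/\delta)))$ items in expectation.

We give an algorithm that uses the same training set, improves this bound, and is *instance-optimal*. For $n\gg k$ and on every distribution, it retains essentially at most $1+\gamma$ times as many items as the best algorithm that knows the distribution and fails with probability $\exp(-O(\log^2(k/\delta)/\gamma))$.

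We also show that $n$ is the critical size of the training set. With $0.99n$ items no such guarantee is possible, even up to a constant factor. With $n$ items the failure probability of the competitor cannot be raised to $\mathrm{poly}(\delta/k)$. With $1.01n$ items it can, and then with high probability our algorithm retains a *subset* of what the competitor retains.

## 1 Introduction

Many allocation processes begin with a cheap and irrevocable filter. In hiring, for example, applications are read as they arrive, a few applicants are interviewed, and only then are the positions filled. The filter should pass few applicants, yet lose nobody who belongs to the best final assignment.

Cohen et al. [5] formalized this task and showed that data from one previous season helps a great deal. Their main theorem bounds the expected number of retained items by

$$O\bigl(k(\log d+\log\log(n/k)+\log\log(1/\delta))\bigr). \tag{1}$$

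For $d=k$ they also exhibit a distribution that requires $\Omega(k\log\log(1/\delta))$ items even when it is known. So in the worst case, one training season is nearly as useful as knowledge of the distribution.

This comparison says little about a particular distribution. Suppose that $d=k$ and every item is equally valuable to all departments. Then $O(k)$ retained items suffice even for $\delta=e^{-k}$, far below the worst-case bound. In general the best screening rule depends on how items displace one another across departments, and on events too rare to appear in the training set.

We show that one training season nevertheless suffices to compete on every distribution. The algorithm is simple. When an item arrives, it simulates the rest of the season many times by subsampling the training set, and it asks whether the item is ever selected.

The difficulty is that all the simulations reuse the same data. We prove that, for detecting a monotone event, $R$ subsamples of one data set are as good as $R^{\beta}$ independent data sets, up to a factor of two. Here $\beta>0$ depends only on the subsampling rate. We then prove two lower bounds, which show that the attainable guarantee changes sharply at training size $n$.

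**Related work.** The closest work is [5]. From it we take the model, the observation that an item of the final optimum is optimal on arrival, and the use of running maxima in lower bounds. We know of no earlier per-distribution guarantee for this problem.

Selection with shortlists is studied in [1], and prophet inequalities from samples in [6, 14]. These works approximate the value of the solution, whereas we need the exact optimum. Drawing random subsets of one sample repeatedly appears in [6], deciding by simulated futures in [2], and the optimal online algorithm as a benchmark in [13].

Our subsampling inequality is a form of reverse hypercontractivity [3, 11, 12], and its proof follows the usual route of a two-point inequality and induction. The classical inequalities concern arbitrary functions of noisy copies. We need the distribution on *disjoint* pairs of sets, familiar from Kneser graphs (see [7]), for which the inequality fails without monotonicity. We also use the sample-compression argument of [10] and the truncated second-moment method from sparse detection [8].

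## 2 Model and Results

There are $d$ properties with positive integer quotas $k_1,\dots,k_d$, and $k=\sum_i k_i$. An item $c$ has a subset of the properties, and a value $v_i(c)\in[0,1]$ for each property $i$ that it has.

A *solution* assigns some items to properties that they have. It uses each item at most once and gives at most $k_i$ items to property $i$. Its value is the sum of the assigned values. Unfilled positions correspond to the zero-valued dummy items of [5]. Equivalently, a solution is a matching between items and $k$ slots.

**Uniqueness.** Items are drawn independently from a distribution $D$, and different draws count as different items. As in [5], we assume that $v_i(c)$ is atomless conditioned on $c$ having property $i$. Two solutions that use different sets of items then have different values almost surely. So for every finite set $T$ of drawn items, all optimal solutions use the same items. We denote this set by $G(T)$ and the optimal value by $\mathsf{OPT}(T)$. We ignore null events throughout.

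**Problem definition.** The items of $C=(c_1,\dots,c_n)\sim D^n$ arrive in order, and $C_t$ denotes the first $t$ of them. Each is irrevocably retained or rejected. An algorithm *fails* if its retained set $S$ does not contain $G(C)$. We compare two kinds of randomized algorithms.

- A *learner* receives an independent training set $Y\sim D^N$. It is *$\delta$-reliable* if it fails with probability at most $\delta$ under every $D$.
- An *informed* algorithm $B$ is designed for one distribution $D$ and needs to work only there. Its coins are independent of the learner's coins and training set. Its retained set is $S_B$.

Let $\mathsf{Best}_D(\eta)$ be the infimum of $\mathbb E|S_B|$ over informed algorithms that fail on $D$ with probability at most $\eta$. Throughout,

$$L=\ln(6k/\delta).$$

### 2.1 Results

#### 2.1.1 Screening with one training season

**Theorem 1.** Let $\delta\in(0,1)$ and $\epsilon\in(0,1]$. There is a learner with $N=n$ that satisfies the following for every $D$.

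1. It fails with probability at most $\delta$.
2. With an absolute implied constant,
$$\mathbb E|S|=O\Bigl(k\log\Bigl(2+\frac dk\log\frac{2d}{\delta}\Bigr)\Bigr).$$
3. Suppose that $n\ge1000(k+L/\epsilon)$. Let $B$ be any informed algorithm that fails with probability at most $e^{-16L/\epsilon}$. Then the expected number of items of $S\setminus S_B$ that arrive at times $t\ge\epsilon n$ is at most $\delta$, and
$$\mathbb E|S\setminus S_B|\le 40\,\epsilon L\cdot\mathbb E|S_B|+\delta .$$

Part 2 improves (1). It removes the dependence on $n$, replaces $\log d$ by at most $\log\log d$, and gives $O(k)$ once $k\ge d\log(2d/\delta)$.

Part 3 is our main result. Take $\epsilon=\gamma/(40L)$ with $\gamma\in(0,1]$. For $n$ as in part 3 we obtain

$$\mathbb E|S|\le(1+\gamma)\,\mathsf{Best}_D\bigl(e^{-640L^2/\gamma}\bigr)+\delta\qquad\text{for every }D. \tag{2}$$

The learner solves $(6k/\delta)^{O(1/\epsilon)}$ matching problems per item. This is polynomial in $k/\delta$ for fixed $\epsilon$, and quasi-polynomial in the setting of (2).

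With a slightly larger training set, the early items need no separate treatment.

**Theorem 2.** With $N=\lceil(1+\epsilon)n\rceil$ there is a learner that satisfies parts 1 and 2 of Theorem 1 and, under the hypotheses of part 3, has $\mathbb E|S\setminus S_B|\le\delta$. In particular,

$$\Pr[S\subseteq S_B]\ge1-\delta\qquad\text{and}\qquad \mathbb E|S|\le \mathsf{Best}_D\bigl((\delta/6k)^{16/\epsilon}\bigr)+\delta .$$

#### 2.1.2 The critical size of the training set

The guarantee (2) uses $n$ training items and holds the competitor to a super-polynomially smaller failure probability. Both features are necessary.

**Theorem 3.** Let $\epsilon\in(0,1)$ and $\Gamma\ge1$. There are quotas and $\delta$, with $L$ arbitrarily large, such that the following holds for all sufficiently large $n$. For some $D$, every $\delta$-reliable learner with $N\le(1-\epsilon)n$ has

$$\mathbb E|S|\ge\Gamma\cdot\bigl(k+\mathsf{Best}_D(e^{-L^{\Gamma}})\bigr).$$

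**Theorem 4.** For every $\Gamma\ge1$ there is $a>0$ with the following property. There are quotas and $\delta$, with $L$ arbitrarily large, such that for all sufficiently large $n$ and some $D$, every $\delta$-reliable learner with $N=n$ has

$$\mathbb E|S|\ge\Gamma\cdot\bigl(k+\mathsf{Best}_D(e^{-L^{1+a}})\bigr).$$

For fixed $\epsilon$, the picture is as follows.

| Training size | Value of $\ln(1/\eta)$ needed to compete with $\mathsf{Best}_D(\eta)$ up to a constant factor |
|---|---|
| $(1-\epsilon)n$ | no polynomial in $L$ suffices |
| $n$ | $O(L^2)$ suffices, and $L^{1+o(1)}$ does not |
| $(1+\epsilon)n$ | $O(L)$ suffices |

We do not determine the best exponent in the middle row.

## 3 The Structure of Optimal Solutions

We need two facts about how the optimum changes with the set of items. The inclusion in the first is the property behind the greedy algorithm of [5].

**Lemma 5.** If $T\subseteq T'$, then $G(T')\cap T\subseteq G(T)$ and $|G(T)|\le|G(T')|$.

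*Proof.* By induction we may assume $T'=T\cup\{y\}$. Take optimal matchings for $T$ and $T'$. A component of their symmetric difference that avoids $y$ can be switched in either matching, so both have the same value on it. Switch all such components in the second matching.

The remaining difference is empty or is an alternating path starting at $y$. If the other end of the path is an item $z$, then by parity only the first matching covers $z$. Hence $G(T')$ is $G(T)$, or $G(T)\cup\{y\}$, or $(G(T)\cup\{y\})\setminus\{z\}$. ∎

Put $\kappa=\mathbb E|G(C)|$. By symmetry and Lemma 5, for $t\le h$,

$$\Pr[c_t\in G(C_h)]=\frac{\mathbb E|G(C_h)|}{h}\le\frac kh,\qquad\text{and this probability is at most }\frac\kappa h\text{ if }h\le n. \tag{3}$$

When $h>n$, we extend $C$ by further independent draws.

The second fact says that an optimum for larger quotas gives a robust reason to reject an item.

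**Lemma 6.** Let $\pi'$ be an optimal solution for $T'$ under quotas $k_i'\ge k_i$. Call $i$ *full* if $\pi'$ assigns $k_i'$ items to it. Suppose that $T\subseteq T'$ contains at least $k_i$ of these items for every full $i$. If $c\in T$ is unassigned in $\pi'$, then $c\notin G(T)$.

*Proof.* Suppose that an optimal solution $\pi$ for $T$ assigns $c$. Write $0$ for "unassigned". Form a directed multigraph on $\{0,1,\dots,d\}$ with an arc $\pi'(y)\to\pi(y)$ for each $y\in T$. A full vertex $i$ has out-degree at least $k_i$ and in-degree at most $k_i$. We can therefore start with the arc of $c$, which leaves $0$, and follow unused arcs until we first reach $0$ or a property that is not full.

Exchange $\pi(y)$ and $\pi'(y)$ for all items on this trail. The only property whose load can change is the last vertex, which gains an item in $\pi'$ and loses one in $\pi$. Both solutions remain feasible. The sum of their values is unchanged, so both remain optimal. But the new solution for $T$ omits $c$, contradicting uniqueness. ∎

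## 4 Subsampling Policies

A *$\rho$-subsample* of a set keeps each element independently with probability $\rho$.

**Definition 7 (Subsampling test).** The $(\rho,R)$-test for $c_t$ draws $\rho$-subsamples $Y_1,\dots,Y_R$ of $Y$, independently given $Y$. The item *passes* if $c_t\in G(C_t\cup Y_j)$ for some $j$.

We show that items of the optimum rarely fail this test, and that items which an informed algorithm can afford to reject rarely pass it.

### 4.1 Items of the optimum pass

**Proposition 8 (Reusing one sample).** Let $Z\sim D^m$ and $Y\sim D^N$ be independent. Let $\mathcal A$ be a measurable family of finite sets of items that, among the drawn items, is almost surely closed under taking subsets. Let $0<\rho<1$ with $\rho\le m/N$, and let $Y_1,\dots,Y_R$ be $\rho$-subsamples of $Y$, independent given $Y$. Then

$$\Pr[Z\in\mathcal A\text{ and }Y_1,\dots,Y_R\notin\mathcal A]\le2R^{-\beta},\qquad\text{where }\beta=\frac{1-\rho}{1+\rho}.$$

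For $R$ independent copies of $Z$, the corresponding bound would be $1/(R+1)$. The proof uses the following inequality, which we prove in Appendix A.

**Lemma 9.** Let $0<p<1/2$ and $\lambda=(1-p)/(1-2p)$. Place each element of a finite set $\Omega$ independently in $U$, in $U'$, or in neither, with probabilities $p$, $p$ and $1-2p$. If $f,g:2^\Omega\to[0,\infty)$ are nonincreasing, then

$$\mathbb E\bigl[f(U)^\lambda g(U')^\lambda\bigr]\ge\bigl(\mathbb Ef(U)\cdot\mathbb Eg(U')\bigr)^\lambda .$$

*Proof of Proposition 8.* Draw a set $\Omega$ of $m+N$ items, let $Z$ be a uniformly random $m$-subset, and let $Y=\Omega\setminus Z$. Fix $\Omega$.

For $T\subseteq\Omega$, let $\hat q(T)$ be the probability that a $\rho$-subsample of $\Omega\setminus T$ lies in $\mathcal A$. This function is nondecreasing in $T$. Hence for each $\tau>0$ the family

$$\mathcal B_\tau=\{T\subseteq\Omega: T\in\mathcal A,\ \hat q(T)<\tau\}$$

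is closed under taking subsets.

Apply Lemma 9 with $p=\rho/(1+\rho)$ and $f=g=1_{\mathcal B_\tau}$. Given $U$, the set $U'$ is a $\rho$-subsample of $\Omega\setminus U$. So $\mu=\Pr[U\in\mathcal B_\tau]$ satisfies

$$\mu^{2\lambda}\le\Pr[U\in\mathcal B_\tau,\ U'\in\mathcal A]\le\tau\mu .$$

Since $1/(2\lambda-1)=1-2p=\beta$, we get $\mu\le\tau^\beta$.

A binomial variable with an integer mean has that mean as a median [9]. As $p\le m/(m+N)$, it follows that $\Pr[|U|\le m]\ge1/2$. Moreover, the fraction of $j$-subsets of $\Omega$ that lie in $\mathcal B_\tau$ is nonincreasing in $j$. Therefore $\Pr[Z\in\mathcal B_\tau]\le2\mu\le2\tau^\beta$.

Finally, let $\tau$ be the minimum of $R$ independent uniform variables on $[0,1]$. The probability in the statement is

$$\mathbb E\bigl[1_{Z\in\mathcal A}(1-\hat q(Z))^R\bigr]=\Pr[Z\in\mathcal B_\tau]\le2\,\mathbb E\tau^\beta\le2(R+1)^{-\beta},$$

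where the last step is Jensen's inequality. ∎

### 4.2 Items that an informed algorithm rejects do not pass

Let $N\ge n$ and $\rho_t=(n-t)/N$. A $\rho_t$-subsample of $Y$ has the same expected size as the remaining input.

**Proposition 10.** Let $n\ge1000k$, and let $B$ be an informed algorithm that fails with probability at most $\eta$. Let $E_t$ be the event that $B$ rejects $c_t$, and let $U_t$ be a $\rho_t$-subsample of $Y$. Then

$$\sum_{t=1}^n\Pr[E_t,\ c_t\in G(C_t\cup U_t)]\le3k\sqrt\eta+e^{-n/50}.$$

If $|U_t|$ were exactly $n-t$, the sum would be $\mathbb E|G(C)\setminus S_B|\le k\eta$. The task is to handle the fluctuation of $|U_t|$ without losing a factor that depends on $n$. We use the following comparison, also proved in Appendix A.

**Lemma 11.** Let $\ell\ge1$ and $0\le\Delta\le\ell$ be integers, let $0\le w\le1/10$, and let $g$ take values in $[0,1]$. Then

$$\mathbb E\,g(\mathrm{Bin}(\ell-\Delta,w))\le e^{\Delta^2/(8\ell)}\sqrt{\mathbb E\,g(\mathrm{Bin}(\ell,w))}.$$

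*Proof of Proposition 10.* Put $f_t=\Pr[E_t,\ c_t\in G(C)]$, so that $\sum_tf_t\le k\eta$. We show that the $t$-th term of the sum is at most

$$2\sqrt{2kf_t/n}+2e^{-n/25}. \tag{4}$$

The proposition then follows from Cauchy–Schwarz and from $2ne^{-n/25}\le e^{-n/50}$, which holds for $n\ge1000$.

For $t=n$ the term is $f_n$, and (4) holds because $f_n\le k/n$. Fix $t<n$ and set

$$m=n-t,\qquad u=\max\{t,\lceil n/2\rceil\},\qquad \ell=n-u\ge m/2 .$$

*The size of the subsample.* The set $U_t$ consists of $J\sim\mathrm{Bin}(N,\rho_t)$ i.i.d. items and is independent of $C_t$ and $E_t$. Let $\Delta=\max\{m-J,0\}$, which is independent of $C$ and of $B$. By Lemma 5, the $t$-th term is at most $\Pr[E_t,\ c_t\in G(C_{n-\Delta})]$.

Chernoff's bound gives $\Pr[\Delta\ge x]\le e^{-x^2/(2m)}$. Integrating this tail,

$$\mathbb E\,e^{\Delta^2/(8\ell)}\le\mathbb E\,e^{\Delta^2/(4m)}\le2. \tag{5}$$

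Also, $\Delta>\ell$ forces $u>t$ and hence $\Delta\ge n/2$. So $\Pr[\Delta>\ell]\le e^{-n/8}$.

*Most items are irrelevant after time $u$.* Define

$$V(T)=\{y:\mathsf{OPT}(T\cup\{y\})>\mathsf{OPT}(T)\},\qquad V=V(G(C_u)),\qquad w=D(V).$$

No item of $C_u\setminus G(C_u)$ lies in $V$. A union bound over the possible index sets of $G(C_u)$, together with $k\le n/1000$, gives

$$\Pr[w>1/10]\le(en/k)^k\,(0.9)^{\,n/2-k}\le e^{0.008n-0.052n}\le e^{-n/25}.$$

*Comparison with the true input.* Condition on $C_u$ and on the coins of $B$. This determines $E_t$, $V$ and $w$. By Lemma 5, a later item outside $V$ is not in $G(C_h)$ for any $h\ge u$. Deleting all such items therefore leaves $G(C_h)$ unchanged.

It follows that the conditional probability of $c_t\in G(C_h)$ is $\mathbb E\,g(\mathrm{Bin}(h-u,w))$. Here $g(x)$ is the probability that $c_t$ is in the optimum after $x$ independent draws from $D(\cdot\mid V)$ are added to $C_u$. If $w=0$, only $g(0)$ is needed.

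Let $Q=\Pr[c_t\in G(C)\mid C_u]$. By Lemma 11 and (5),

$$\Pr[E_t,\ c_t\in G(C_{n-\Delta}),\ w\le1/10,\ \Delta\le\ell]\le2\,\mathbb E\bigl[1_{E_t}\sqrt Q\bigr].$$

We have $Q=0$ unless $c_t\in G(C_u)$, an event of probability at most $2k/n$ by (3). Cauchy–Schwarz thus bounds the right side by $2\sqrt{2kf_t/n}$. Adding the two exceptional probabilities proves (4). ∎

## 5 An Algorithm Based on Subsampling Policies

One algorithm proves both Theorems 1 and 2. Let $n\le N\le2n$, and set

$$R_0=\lceil e^{6L}\rceil,\qquad R_1=\lceil e^{6L/\epsilon}\rceil .$$

When $c_t$ arrives, the algorithm does the following.

- It runs the *coarse test*, with parameters $(\min\{\rho_t,1/2\},R_0)$.
- If $\rho_t\le1/(1+\epsilon)$, it also runs the *fine test*, with parameters $(\rho_t,R_1)$.
- It retains $c_t$ if and only if $c_t$ passes every test that was run.

### 5.1 The failure probability

For $t=n$ both tests compute $G(C)$ exactly. Fix $t<n$, condition on $C_t$, and put $q_t=\Pr[c_t\in G(C)\mid C_t]$.

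By Lemma 5, Proposition 8 applies to $\mathcal A=\{T:c_t\in G(C_t\cup T)\}$. The exponent $\beta$ is at least $1/3$ for the coarse test and at least $\epsilon/3$ for the fine test. Hence

$$\Pr[c_t\in G(C)\setminus S\mid C_t]\le\min\{q_t,4e^{-2L}\}\le2e^{-L}\sqrt{q_t}.$$

Take two disjoint blocks of $\lfloor(n-t)/2\rfloor$ future items. If $c_t\in G(C)$, then $c_t$ is in the optimum of $C_t$ together with either block. These two events are independent given $C_t$. So with $h=t+\lfloor(n-t)/2\rfloor\ge n/2$,

$$\mathbb E\sqrt{q_t}\le\Pr[c_t\in G(C_h)]\le 2k/n .$$

Summing over $t$, the failure probability is at most $4ke^{-L}<\delta$. This proves part 1 in both theorems.

### 5.2 The worst-case number of retained items

A retained item $c_t$ belongs to $G(C_t)$, so $\Pr[c_t\in S]\le k/t$. We need a better bound for small $t$. Let $t\le n/2$, so that the coarse test has rate at least $1/4$.

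Let $\pi_j$ be an optimal solution for $C_t\cup Y$ under the quotas $8k_i+32j$. By (3) applied to these quotas, $\pi_j$ assigns $c_t$ with probability at most $(8k+32dj)/n$.

Fix $C_t$ and $Y$, and suppose that $\pi_j$ leaves $c_t$ unassigned. In one simulation, each item is present independently with probability at least $1/4$. By Hoeffding's inequality, a full property $i$ keeps fewer than $k_i$ of its items with probability at most $e^{-(8k_i+32j)/32}\le e^{-j}$. Lemma 6 then shows that $c_t$ passes the coarse test with probability at most $R_0de^{-j}$.

Let $j_0=\lceil\ln(R_0d)\rceil=O(L)$, and split according to the least $j\ge j_0$ for which $\pi_j$ assigns $c_t$. If there is no such $j$, then $c_t$ passes with probability zero. Thus

$$\Pr[c_t\in S]\le\sum_{j\ge j_0}\frac{8k+32dj}{n}\,e^{j_0+1-j}=O\Bigl(\frac{k+dL}{n}\Bigr).$$

Put $x=2(1+dL/k)$. Use this estimate for $t\le n/x$, and use $k/t$ afterwards. This gives $\mathbb E|S|\le O(k)+k\ln x$. Finally,

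$$\frac{dL}k=\frac dk\ln\frac{6d}\delta+\frac dk\ln\frac kd\le\frac dk\ln\frac{6d}{\delta}+1 .$$

This proves part 2 in both theorems.

### 5.3 Comparison with an informed algorithm

Assume the hypotheses of part 3, and put $\eta=e^{-16L/\epsilon}$. Apply Proposition 10 with a union bound over the $R_1$ simulations. The expected number of items in $S\setminus S_B$ that underwent the fine test is at most

$$R_1\bigl(3k\sqrt\eta+e^{-n/50}\bigr)\le2e^{6L/\epsilon}\bigl(3ke^{-8L/\epsilon}+e^{-20L/\epsilon}\bigr)\le8ke^{-2L}\le\delta/4. \tag{6}$$

If $N\ge(1+\epsilon)n$, every item undergoes the fine test. This proves Theorem 2.

Now let $N=n$. The fine test is skipped only when $t<\epsilon n/(1+\epsilon)$, so (6) gives the first claim of part 3. At the skipped times $t\le n/2$, and the coarse test has rate $1/2$.

Fix such a $t$, and let $U$ be a $\frac12$-subsample of $Y$. Define

$$\tilde q=\Pr[c_t\in G(U\cup\{c_t\})\mid c_t],\qquad j=\lceil\ln R_0\rceil\in[2,7L].$$

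By Lemma 5,

$$\Pr[c_t\in S\mid c_t]\le\min\{1,R_0\tilde q\}\le (R_0\tilde q)^{1/j}\le e\,\tilde q^{\,1/j}.$$

Choose $j$ disjoint blocks of $\lfloor n/j\rfloor$ training items. If $c_t$ is selected against $U$, then it is selected against the part of $U$ in each block. Given $c_t$, these $j$ events are independent and equally likely. So with $J\sim\mathrm{Bin}(\lfloor n/j\rfloor,1/2)$, (3) yields

$$\mathbb E\,\tilde q^{\,1/j}\le\mathbb E\frac{\kappa}{J+1}\le\frac{2\kappa}{\lfloor n/j\rfloor+1}\le\frac{14L\kappa}{n}.$$

There are at most $\epsilon n$ skipped times, and $14e<40$. Hence they contribute at most $40\epsilon L\kappa$ retained items in expectation.

Finally, $\kappa\le\mathbb E|S_B|+k\eta$, and $40\epsilon Lk\eta\le40Lke^{-16L}\le\delta/2$. Together with (6), this completes the proof of Theorem 1. ∎

## 6 Lower Bounds

Both lower bounds use one construction. Under the true distribution, some versatile items overflow from the large departments into the small ones, and this makes most applicants to the small departments irrelevant. An informed algorithm can rely on the overflow. A learner cannot rule out that a few hidden large departments have room to absorb it.

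### 6.1 The hard distributions

Let $b$ be a large perfect square. We will choose positive integers $K,M,s$ and reals $\Lambda>0$ and $\xi\in(0,1)$ as functions of $b$. Put $r=KMb$ and $t_0=\lfloor\xi n\rfloor$. Both of our choices will satisfy

$$s\le2b,\qquad \ln r\le b\le\Lambda,\qquad \Lambda^2=o(r),\qquad \xi\Lambda\to\infty\qquad(b\to\infty). \tag{7}$$

There are $K$ groups of $M$ *large* properties, each with quota $s$. There are also $r$ *small* properties, each with quota $1$. Thus $k\le3r$.

A type of item has *rate* $x$ if its probability is $x/n$. The distribution $D$ has the following types, where each item draws its own $\theta$ uniformly from $[0,0.1]$.

- Each large property has *regulars*, of rate $2b$. They have only this property, with value $0.9+\theta$.
- Each group has *generalists*, of rate $\sqrt b$. They have value $0.7+\theta$ for the large properties of the group and $0.5+\theta$ for all small properties.
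- Each small property has *specialists*, of rate $\Lambda$. They have only this property, with value $\theta$.
- All remaining items are *blank* and have no property.

For $I=(I_1,\dots,I_K)\in[M]^K$, obtain $D_I$ from $D$ as follows. In each group $g$, lower the rate of the regulars of property $I_g$ to $b$, and move the freed mass to blanks. Write $\Pr$ and $\Pr_I$ for probabilities under $D$ and $D_I$.

We always fix $b$ first and then take $n$ sufficiently large. As $n\to\infty$, the counts of the non-blank types in disjoint blocks of linear length converge in total variation to independent Poisson variables. We call this the *Poisson limit*.

A specialist in $C$ is a *record* if it is better than all earlier specialists of its property in $C$. Among $x$ specialists of one property, the expected number of records is the harmonic number $H_x$.

**Lemma 12 (An informed algorithm retains few items).** Let $\nu=M\Pr[\mathrm{Poi}(2b)<s]$ and $\eta_0=e^2(\nu+e^{-\sqrt b/2})^K$. For large $b$ and $n$,

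$$k+\mathsf{Best}_D(\eta_0)\le3r\ln b.$$

*Proof.* Call a specialist *strong* if its value lies in the top $(\ln r)/\Lambda$ fraction of $[0,0.1]$, and *weak* otherwise. Let $B$ retain all regulars, all generalists and all strong records. By $H_x\le1+\ln(1+x)$ and Jensen's inequality,

$$k+\mathbb E|S_B|\le6r+r\bigl(1+\ln(1+\ln r)\bigr)\le3r\ln b .$$

A specialist in $G(C)$ is a record. So $B$ fails only if an optimal solution uses a weak specialist $c$. In such a solution, the following hold.

- Every generalist is used, since an unused one could replace $c$.
- No generalist occupies a large property that has at least $s$ regulars in $C$, since an unused regular could replace it.
- A small property that holds a generalist has no strong specialist in $C$. Otherwise the generalist could move to the place of $c$, and the strong specialist could take the vacated place.

Let $F$ count the generalists of those groups in which every large property has at least $s$ regulars. Let $W$ count the small properties with no strong specialist. We have shown that failure implies $W\ge F$.

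In the Poisson limit, $W\sim\mathrm{Bin}(r,1/r)$ is independent of $F$, and the groups are independent of one another. Therefore

$$\Pr[W\ge F]\le\mathbb Ee^{W}\,\mathbb Ee^{-F}\le e^{e-1}\bigl(\nu+e^{-\sqrt b/2}\bigr)^K<\eta_0 .$$

The strict inequality persists for large $n$. ∎

Now fix a $\delta$-reliable learner. Let $\mathcal R$ be the event that it rejects a record among the first $t_0$ items. Let $\mathcal N_I$ be the event that, for every $g$, the regulars of $I_g$ and the generalists of group $g$ together number at most $s$ in $C$.

**Lemma 13 (A learner must keep the records).** For large $b$ and $n$:

1. $\Pr_I[\mathcal R\cap\mathcal N_I]\le\delta e^{2\Lambda}$ for every $I$.
2. If $\Pr[\mathcal R]\le1/4$, then $\mathbb E|S|\ge\frac r4\ln(\xi\Lambda)$ under $D$.

*Proof.* On $\mathcal N_I$, an optimal solution assigns no generalist to a small property, since moving it to the property $I_g$ of its group would be feasible and better. Hence $G(C)$ contains the best specialist of each small property that has one.

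Condition on the training set, on the learner's coins, and on the positions and identities of all regulars and generalists in $C$. This determines whether $\mathcal N_I$ holds. The other positions remain independent, and each is a specialist of a given property with probability $(1+o(1))\Lambda/n$ as $n\to\infty$.

Consider the first time that the learner rejects a record. With conditional probability at least $e^{-2\Lambda}$, no further specialist of that property arrives. On $\mathcal N_I$ the learner then fails. This proves part 1.

For part 2, put $y=\xi\Lambda$. In the Poisson limit, the number of records up to time $t_0$ is a sum of $r$ i.i.d. variables. Each has second moment at most $y^2+y=o(r)$, and mean

$$\mathbb EH_{\mathrm{Poi}(y)}=\int_0^y\frac{1-e^{-z}}z\,dz\ge\ln(1+y).$$

By Chebyshev's inequality, for large $b$ and $n$ there are at least $\frac r2\ln y$ such records with probability at least $3/4$. With probability at least $1/2$, this happens and the learner retains all of them. ∎

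It remains to choose the parameters so that $\eta_0$ is small and $\Pr[\mathcal R]=o(1)$. By the *observation* we mean the training set together with $C_{t_0}$. The event $\mathcal R$ depends only on the observation and the learner's coins.

### 6.2 Necessity of a full training season

*Proof of Theorem 3.* We may assume $N=\lfloor(1-\epsilon)n\rfloor$. Let $\iota=1-\ln2$, and choose

$$M=\lceil e^{(1-\epsilon/4)\iota b}\rceil,\quad s=\lceil b+b^{3/4}\rceil,\quad K=\lceil e^{b^{1/3}}\rceil,\quad \Lambda=e^{b^{1/4}},\quad \xi=\epsilon/2,\quad\delta=e^{-3\Lambda}.$$

Then (7) holds, and $L\le4\Lambda$ for large $b$. Chernoff's bound gives $\nu\le Me^{-\iota b+o(b)}=e^{-\Omega(b)}$. Hence $\eta_0\le e^{-K}\le e^{-L^\Gamma}$ for large $b$.

We claim that the observation has almost the same law under $D$ as under $D_I$ with $I$ uniformly random. Given the counts of all types, the two laws agree. So it suffices to compare the counts of regulars in the Poisson limit.

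Put $\alpha=1-\epsilon/2$. Under $D$, the counts $X_1,\dots,X_M$ in one group are independent $\mathrm{Poi}(2\alpha b)$ variables. The likelihood ratio of the mixture for this group is

$$\frac1M\sum_{i=1}^M\phi(X_i),\qquad\text{where }\phi(x)=e^{\alpha b}2^{-x}.$$

Split $\phi$ into its restrictions to $x<x_0$ and to $x\ge x_0$, where $x_0=\alpha b-b^{3/4}$. The first part has mean $\Pr[\mathrm{Poi}(\alpha b)<x_0]=e^{-\Omega(\sqrt b)}$. The second has mean at most $1$ and is bounded by $e^{\alpha\iota b+b^{3/4}}$, which therefore also bounds its variance. Thus

$$\mathbb E\Bigl|\frac1M\sum_i\phi(X_i)-1\Bigr|\le2e^{-\Omega(\sqrt b)}+\sqrt{e^{\alpha\iota b+b^{3/4}}/M}=e^{-\Omega(\sqrt b)} .$$

The groups are independent under both limiting laws. So the total variation distance is at most $Ke^{-\Omega(\sqrt b)}=o(1)$, as claimed.

In the same limit, $\Pr_I[\mathcal N_I^c]\le K\Pr[\mathrm{Poi}(b+\sqrt b)>s]=o(1)$. Part 1 of Lemma 13 now gives $\Pr[\mathcal R]\le e^{-\Lambda}+o(1)=o(1)$. By part 2,

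$$\mathbb E|S|\ge\frac r4\bigl(b^{1/4}+\ln(\epsilon/2)\bigr).$$

For large $b$ this exceeds $3\Gamma r\ln b$. Lemma 12 finishes the proof, since $\mathsf{Best}_D$ is nonincreasing. ∎

### 6.3 The loss in confidence cannot be polynomial

*Proof of Theorem 4.* Let $h=\lceil12\Gamma\rceil+1$ and $a=1/(3h)$. Choose

$$M=\lceil b^2(e/2)^b\rceil,\quad s=b-\sqrt b,\quad K=\Lambda=b^h,\quad\xi=1/b,\quad\delta=b^{-5K}.$$

Then (7) holds, and $L\le6K\ln b$ for large $b$.

By Stirling's formula, $M\Pr[\mathrm{Poi}(2b)=b]=\Theta(b^{3/2})$. Each step down from $b$ at least halves the probability mass function of $\mathrm{Poi}(2b)$, so $\nu=O(b^{3/2}2^{-\sqrt b})$. Also $L^{1+a}\le Kb^{1/3}(6\ln b)^2$. Hence for large $b$,

$$\eta_0\le e^{-K\sqrt b/3}\le e^{-L^{1+a}} .$$

Let $\mathcal T_I$ be the event that the observation has at most $\sqrt n$ non-blank items and that, for every $g$:

- $I_g$ is the first property of group $g$ with exactly $b$ regulars in the training set, and
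- $C_{t_0}$ contains at most $\ln b$ items that are regulars of $I_g$ or generalists of group $g$.

These events are disjoint. In the Poisson limit under $D$, their union has probability at least

$$1-Ke^{-\Omega(b^{3/2})}-K\Pr[\mathrm{Poi}(3)>\ln b]=1-o(1).$$

On $\mathcal T_I$ and for large $n$, the likelihood ratio of the observation under $D_I$ relative to $D$ is at least

$$2^{-K(b+\ln b)}\Bigl(1+\frac{Kb}n\Bigr)^{n+t_0-\sqrt n}\ge\Bigl(\frac{(e/2)^b}{b}\Bigr)^K .$$

Given an observation in $\mathcal T_I$, the event $\mathcal N_I$ holds if, for each $g$, at most $s-\ln b$ of the later items are regulars of $I_g$ or generalists of group $g$. In the Poisson limit under $D_I$, these $K$ counts are independent with mean at most $b+\sqrt b$. By the central limit theorem, each satisfies its bound with probability at least an absolute positive constant. So $\mathcal N_I$ has conditional probability at least $b^{-K}$ for large $b$ and $n$.

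Part 1 of Lemma 13 therefore gives

$$\delta e^{2K}\ge\Pr\nolimits_I[\mathcal R\cap\mathcal N_I]\ge\Bigl(\frac{(e/2)^b}{b^2}\Bigr)^K\Pr[\mathcal R\cap\mathcal T_I].$$

Summing over the $M^K\le(2b^2(e/2)^b)^K$ choices of $I$, we get

$$\Pr[\mathcal R]\le(2e^2/b)^K+o(1)=o(1).$$

By part 2 of Lemma 13, $\mathbb E|S|\ge\frac r4(h-1)\ln b\ge3\Gamma r\ln b$. Lemma 12 finishes the proof. ∎

## A Deferred Proofs

*Proof of Lemma 9.* First let $|\Omega|=1$. If $f(\emptyset)=0$ or $g(\emptyset)=0$, both sides vanish. Otherwise normalize so that $f(\emptyset)=g(\emptyset)=1$, and write $x=f(\Omega)$ and $y=g(\Omega)$. Both lie in $[0,1]$. We must show that

$$1-2p+px^\lambda+py^\lambda\ge\bigl((1-p+px)(1-p+py)\bigr)^\lambda .$$

Replace $x$ and $y$ by their average $z$. By convexity this does not increase the left side, and by the AM–GM inequality it does not decrease the right side. So it suffices to prove that

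$$\psi(z)=1-2p+2pz^\lambda-(1-p+pz)^{2\lambda}\ge0\qquad\text{for }z\in[0,1].$$

We have $\psi(1)=0$ and

$$\psi'(z)=2p\lambda\bigl(z^{\lambda-1}-(1-p+pz)^{2\lambda-1}\bigr).$$

The weighted AM–GM inequality gives $1-p+pz\ge z^p$, and $p(2\lambda-1)=\lambda-1$. Hence $\psi'\le0$, so $\psi\ge0$ on $[0,1]$.

For larger $\Omega$, fix an element and let $x,y\in\{0,1\}$ indicate its membership in $U$ and $U'$. Let $f_x$ and $g_y$ be the corresponding restrictions to the other elements. By induction,

$$\mathbb E\bigl[f(U)^\lambda g(U')^\lambda\mid x,y\bigr]\ge(\mathbb Ef_x)^\lambda(\mathbb Eg_y)^\lambda .$$

The maps $x\mapsto\mathbb Ef_x$ and $y\mapsto\mathbb Eg_y$ are nonincreasing. Applying the one-element case to them completes the proof. ∎

*Proof of Lemma 11.* The case $w=0$ is immediate, so let $w>0$ and $X\sim\mathrm{Bin}(\ell,w)$. The likelihood ratio of $\mathrm{Bin}(\ell-\Delta,w)$ relative to $\mathrm{Bin}(\ell,w)$ is

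$$\phi(x)=\frac{\binom{\ell-x}{\Delta}}{\binom{\ell}{\Delta}}(1-w)^{-\Delta}\le\Bigl(\frac{1-x/\ell}{1-w}\Bigr)^{\Delta}\le\exp\Bigl(\frac{\Delta(\ell w-x)}{\ell(1-w)}\Bigr).$$

For $z\ge0$, the standard lower-tail computation (see [4]) gives

$$\mathbb Ee^{z(\ell w-X)}\le e^{\ell w(e^{-z}-1+z)}\le e^{\ell wz^2/2}.$$

Take $z=2\Delta/(\ell(1-w))$ and use $w/(1-w)^2\le10/81<1/8$. Then

$$\mathbb E\,\phi(X)^2\le\exp\Bigl(\frac{2w\Delta^2}{\ell(1-w)^2}\Bigr)\le e^{\Delta^2/(4\ell)} .$$

By Cauchy–Schwarz and $g^2\le g$,

$$\mathbb E\,g(\mathrm{Bin}(\ell-\Delta,w))=\mathbb E[g(X)\phi(X)]\le e^{\Delta^2/(8\ell)}\sqrt{\mathbb E\,g(X)} .$$

∎
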